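# Examination Delay in Two-Level Cascading Bandits: A Time–Regret Trade-off under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cost-aware cascading bandits with two-level feedback, the success rate of a handover does not depend on how long the search for a target took. The optimal list is then found by sorting. We let each earlier examination multiply the success rate by a rational factor $\delta$. For every fixed $\delta\in(0,1)$, finding the optimal list becomes NP-hard. We then consider policies with total running time $T^a$ over $T$ steps, where $a\ge1$, and ignore factors polynomial in $\log T$ and in the number of arms. Assuming the randomized exponential time hypothesis, their best worst-case regret exponent is $1-\Theta(\min\{1,a\ln(1/\delta)\})$, with absolute implied constants. For fixed $a$, the exponent therefore tends to $1$ as $\delta\uparrow1$, although it equals $1/2$ at $\delta=1$. The lower bound holds even when all arm statistics are known.**

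***Index Terms*—Cascading bandits, computational lower bounds, regret analysis, mobility management.**

## I. Introduction

Cheng, Huang, Shen and Yang [1] model a handover by two actions. A user measures the base stations (BSs) on an ordered list, paying for each measurement, until one exceeds a threshold. A handover to that BS is then attempted, and may fail. They show that the optimal list is given by an index rule, and that a UCB version of the rule has logarithmic regret. Their model extends the one-level model of [2], for which Tamakoshi and Ito [3] recently gave sharper gap-dependent bounds and $\sqrt T$-type worst-case bounds.

Delay is named in [1] as a cause of handover failure, and examination delay is reported in its experiments. In the model, however, a handover is equally likely to succeed after one measurement or after a hundred. We ask how far the index rule and efficient learning extend when this assumption is relaxed. We use the memoryless relaxation: each measurement leaves the handover opportunity intact with probability $\delta$. An expired opportunity goes unnoticed, so later measurements are still paid for.

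The closest earlier work concerns cascades with position-dependent rewards and no costs [4]–[6]. Those papers raise the question of NP-hardness for general position multipliers, but the geometric case is solvable in polynomial time [5]. Pandora's box with general time-varying rewards and costs is NP-hard [7]. We know of no earlier hardness result for a single geometric decay with fixed costs, nor of a time–regret trade-off for cascading bandits.

This paper makes three contributions. First, for every rational $\delta\in(0,1)$, we encode the maximum cut of a graph exactly in the optimal net reward, using linearly many arms. Second, we give a policy whose regret improves with its time budget. Finally, assuming the randomized exponential time hypothesis (ETH), we show that this trade-off is optimal up to an absolute constant in the exponent. Specifically, let every BS exceed the threshold with probability at least $1-s$, and put $\ell=\ln\frac1{\delta s}$. For $\delta<1$, the best worst-case regret exponent $\rho^*$ attainable in time $T^a$ satisfies

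$$\max\{\tfrac12,\,1-Ca\ell\}\le\rho^*\le\max\{\tfrac12,\,1-\tfrac12a\ell\},$$

where $C$ is an absolute constant. As $\ell\to0$, regret $\sqrt T$ thus takes time $T^{\Theta(1/\ell)}$. At $\delta=1$, nearly linear time suffices.

The lower bound is the main new ingredient. Its layout was suggested by the link between crossing chords and maximum cuts [8]. The upper bound combines the color-coding planner of Farina and Gatti [6] with optimistic planning and rare updates, both standard in reinforcement learning [9], [10].

## II. Two-Level CCB Model with Delay

There are $K$ arms. At step $t$, the agent chooses a list $I_t$ of distinct arms, which are examined in order. Examining arm $i$ has a random cost with mean $c_i$. The arm *triggers*, meaning that its status reaches the threshold, with probability $p_i$. Examination stops at the first trigger. If this happens at arm $i$ in position $k$, the second action succeeds with probability $\delta^{k-1}q_i$ and earns reward one. The case $\delta=1$ is the model of [1].

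Draws are independent across arms and steps. The agent observes the costs and triggers of the examined arms, and the outcome of the second action. We take costs to be Bernoulli, so that all observations are bits. A cost in $[0,1]$ can be replaced by a coin flip with that bias.

The expected net reward of a list is

$$r(I)=\sum_{k=1}^{|I|}\big(\delta^{k-1}p_{I(k)}q_{I(k)}-c_{I(k)}\big)\prod_{j<k}(1-p_{I(j)}).\tag{1}$$

Let $r^*=\max_I r(I)$ and $R(T)=\sum_{t\le T}\mathbb E[r^*-r(I_t)]$. Let $\mathcal P(\delta,s)$ be the class of instances, with any number of arms, in which all $p_i\ge1-s$. The choice $s=1$ imposes no restriction. Throughout, $\delta,s\in(0,1]$ and $a\ge1$ are rational, and $\ell=\ln\frac1{\delta s}$.

**Definition 1** *A pair $(a,\rho)$ is achievable on $\mathcal P(\delta,s)$ if there are a constant $d$ and a randomized policy, given $K$ and $T$, with the following properties for $\Lambda=(2K\ln 3T)^d$. The policy uses at most $\Lambda T^a$ bit operations on every run, and $R(T)\le\Lambda T^\rho$ on every instance of the class. The infimum of such $\rho$ is denoted by $\rho^*(\delta,s,a)$.*

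Write $\mathrm{mc}(G)$ for the maximum cut size of a loopless multigraph $G$.

**Assumption 1** *There is a rational $\kappa>0$ such that no randomized algorithm computes $\mathrm{mc}(G)$ with probability at least $2/3$ in time $O(2^{\kappa N})$, where $N$ is the number of vertices plus edges.*

Randomized ETH states that bounded-error algorithms for 3-SAT need time exponential in the number of variables. It implies Assumption 1, by the sparsification lemma [11] and the linear-size reductions to MAX CUT in [12, Ch. 9]. Only the regret lower bound uses this assumption.

## III. Optimal Offline Policy

Suppose arms $i$ and $j$ occupy positions $k$ and $k+1$. The advantage of placing $i$ first is the probability of reaching position $k$, multiplied by

$$\delta^{k-1}\big[p_iq_i(1-\delta+\delta p_j)-p_jq_j(1-\delta+\delta p_i)\big]-(c_ip_j-c_jp_i).$$

If $\delta=1$, this compares the indices $q_i-c_i/p_i$ of [1]. If all costs vanish, it compares the indices $p_iq_i/(1-\delta+\delta p_i)$. When delay and costs are both present, its sign can depend on $k$, and we have the following result.

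**Theorem 1** *Let $\delta,s\in(0,1)$, and let $G$ have $N\ge3$ vertices plus edges. Put*

$$K=4N,\qquad B=\frac{K}{(\delta s)^K(1-\delta)(1-s)}.$$

*In polynomial time one can construct a $K$-arm instance in $\mathcal P(\delta,s)$, a list $I_0$ and a rational $\Delta\ge B^{-33}$ such that*

$$r^*=r(I_0)+\Delta\cdot\mathrm{mc}(G).\tag{2}$$

*Each $(p_i,q_i,c_i)$ is within $1/B$ of $(1-s,\frac12,0)$ in every coordinate. In particular, finding an optimal list is NP-hard for every fixed $\delta\in(0,1)$.*

The proof occupies the rest of this section. Half of the arms are *spacers*, each pinned to one position. The other arms form pairs, one for each vertex or edge, and each pair is confined to two positions. The order within a vertex pair chooses a side of the cut. An edge pair earns a bonus exactly when its endpoints are on different sides.

We repeatedly use that $B\ge K\ge12$, and that any product of distinct factors among $\delta^{-K}$, $s^{-K}$, $(1-\delta)^{-1}$, $(1-s)^{-1}$ is at most $B/K$.

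**Part I: Removing the sign constraints.** Describe arm $i$ by a *survival probability* $s_i=1-p_i$ and two real numbers $u_i,y_i$. For a permutation $\sigma$ of the arms, define

$$F(\sigma)=\sum_{k=1}^K\big(u_{\sigma(k)}-\delta^{k-1}y_{\sigma(k)}\big)\prod_{j<k}s_{\sigma(j)}.$$

**Lemma 1** *Suppose $s-B^{-6}\le s_i\le s$ and $|u_i|,|y_i|\le B^2$ for all $i$. There is an instance with $p_i=1-s_i$, and with parameters in the range stated in Theorem 1, such that some optimal list uses all arms and $r(\sigma)-B^{-5}F(\sigma)$ is the same for all permutations $\sigma$.*

*Proof:* Put $\bar p=1-s$ and $\beta=B^{-5}$. Define $q_i$ and $c_i$ by

$$p_iq_i=\frac{\bar p\,(1-\delta s_i)}{2(1-\delta s)}-\beta y_i,\qquad c_i=\beta(B^3p_i-u_i).$$

Since $1-\delta s\ge\bar p$, the fraction lies in $[\bar p/2,p_i/2]$. Since $p_i\ge1/B$, we obtain $|q_i-\frac12|\le2B^{-2}$ and $0\le c_i\le2B^{-2}$. Moreover,

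$$\delta^Kp_iq_i\ge\delta^K\bar p/4\ge3/B>c_i.$$

Appending an omitted arm therefore never lowers (1).

Let $S=\prod_is_i$. For every permutation, telescoping gives

$$\sum_k\delta^{k-1}(1-\delta s_{\sigma(k)})\prod_{j<k}s_{\sigma(j)}=1-\delta^KS,\qquad \sum_kp_{\sigma(k)}\prod_{j<k}s_{\sigma(j)}=1-S.$$

Neither value depends on $\sigma$. The remaining terms of (1) sum to $\beta F(\sigma)$. ∎

**Part II: Constructing the arms.** Label the vertices $1,\dots,n$ and the edges $n+1,\dots,N$. For $v=1,\dots,n$ in turn, write down $v$, then the labels of its incident edges, then $v$ again. Place the resulting $2N$ symbols in the odd positions, and let $w_k$ be the symbol in position $k$.

Each label $g$ occurs in two positions $k_g<k'_g$. The *block* of vertex $v$ is the interval $(k_v,k'_v]$. Blocks are disjoint, and no $k_v$ lies in a block. If edge $e$ joins $v<v'$, then $k_e$ lies in the block of $v$ and $k'_e$ lies in the block of $v'$.

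*Spacers.* Set $L=2N/(s^K(1-s))\le B/2$. Define

$$H_j=Ls^{j-1}-w_j\quad(j<K\text{ odd}),\qquad H_{K+1}=0,\qquad b_t=H_{t-1}-H_{t+1}\quad(t\le K\text{ even}).$$

Since $Ls^K(1-s)=2N$ and $1\le w_j\le N$, every $b_t$ is at least $N$. For odd $j$,

$$\sum_{t>j}b_t=Ls^{j-1}-w_j,\tag{3}$$

so every $b_t$ is also at most $B/2$. Let

$$\nu=\frac{(1+\delta)(1-s)}{2(1-\delta s)},\qquad\text{so that}\qquad\frac{1-\delta}2\le1-\nu\le1.$$

For each even $t$, spacer $t$ has survival probability $s$ and

$$u_t=\frac{b_ts^{1-t}}{1-\nu},\qquad y_t=\nu\delta^{1-t}u_t.$$

Both numbers lie in $[0,B^2/K]$. Write $\varphi_t(k)=s^{k-1}(u_t-\delta^{k-1}y_t)$, so that $|\varphi_t(k)|\le B^2/K$ for $1\le k\le K$.

**Lemma 2** *We have $\varphi_t(t)=b_t$, and $\varphi_t(k)\le b_t-1/B$ for every $k\ne t$.*

*Proof:* Let $f(h)=s^h(1-\nu\delta^h)$. Then $\varphi_t(k)=b_tf(k-t)/(1-\nu)$, and

$$f(h+1)-f(h)=s^h(1-s)\Big(\frac{1+\delta}{2}\,\delta^h-1\Big).$$

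This is positive for $h\le-1$ and negative for $h\ge0$. At $h=-1$ and $h=0$, its absolute value is at least $(1-s)(1-\delta)/2\ge1/B$. Finally, $b_t/(1-\nu)\ge1$. ∎

*Pairs.* Set $\varepsilon=B^{-7}$ and $\tau=1-\varepsilon^2$. Each label $g$ has two arms, $g^+$ and $g^-$. Their survival probabilities are $s(1-\varepsilon g)$ if $g$ is an edge, and $s(1-\varepsilon g)\tau^{\pm1}$ if $g$ is a vertex. Both arms have *nominal* parameters $(u,y)=(\varepsilon gL,0)$, to which we add small corrections. To specify these, let

$$\pi_k=s^{k-1}\prod_{j<k,\ j\text{ odd}}(1-\varepsilon w_j)\ \ge\ s^K/2.$$

For an edge $e$, add $\pm(\bar u_e,\bar y_e)$ to the parameters of $e^\pm$, where

$$\pi_k(\bar u_e-\delta^{k-1}\bar y_e)=\varepsilon^2\qquad\text{for }k=k_e\text{ and }k=k'_e.\tag{4}$$

The solution is

$$\bar y_e=\varepsilon^2\,\frac{1/\pi_{k'_e}-1/\pi_{k_e}}{\delta^{k_e-1}-\delta^{k'_e-1}},\qquad\bar u_e=\frac{\varepsilon^2}{\pi_{k_e}}+\delta^{k_e-1}\bar y_e.$$

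Both numbers lie in $[0,4\varepsilon^2B/K]$.

For the vertices, define nominal values $z_k=\varepsilon w_kL$ for odd $k$, and $z_k=u_k-\delta^{k-1}y_k$ for even $k$. Let $W_v$ be the sum of $\pi_kz_k$ over the block of $v$. Then $|W_v|\le B^2$. Add $(\bar u_v,0)$ to the parameters of $v^+$ only, where

$$\bar u_v=\frac{(\tau^{-1}-\tau)W_v}{\pi_{k_v}-\tau^{-1}\pi_{k'_v}}.\tag{5}$$

Since $\pi_{k'_v}\le s(1-\varepsilon v)\pi_{k_v}$ and $1-\varepsilon v\le\tau$, the denominator is at least $(1-s)s^K/2$. Also $2\varepsilon^2\le\tau^{-1}-\tau\le3\varepsilon^2$, so $|\bar u_v|\le\varepsilon^2B^3$.

Every correction is thus at most $\varepsilon^2B^3$ in each coordinate. All survival probabilities lie in $[s(1-\varepsilon K),s]$. Lemma 1 therefore applies. All the numbers constructed are rationals of polynomial length.

**Part III: Forcing the layout.** Call a permutation *canonical* if every spacer $t$ is in position $t$ and every pair $g^\pm$ occupies $k_g$ and $k'_g$.

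**Lemma 3** *Every maximizer of $F$ is canonical.*

*Proof:* Let $\xi_i=g$ for the arms $g^\pm$, and $\xi_i=0$ for spacers. Write $s_i=s(1-\theta_i)$. Then $0\le\theta_i\le\varepsilon K$ and $|\theta_i-\varepsilon\xi_i|\le2\varepsilon^2$. For any $\sigma$, the product $P_k=\prod_{j<k}(1-\theta_{\sigma(j)})$ satisfies

$$|P_k-1|\le\varepsilon K^2,\qquad\Big|P_k-1+\varepsilon\sum_{j<k}\xi_{\sigma(j)}\Big|\le\varepsilon^2K^4.$$

Let $h_t$ be the position of spacer $t$. Apply the second estimate to the spacers and the first to the pairs. This gives

$$F(\sigma)=\sum_t\varphi_t(h_t)+\varepsilon\Phi(\sigma)+E(\sigma),\tag{6}$$

where

$$\Phi(\sigma)=\sum_j\xi_{\sigma(j)}\Big(Ls^{j-1}-\sum_{t:\,h_t>j}\varphi_t(h_t)\Big).$$

The spacers contribute at most $\varepsilon^2B^6$ to $|E|$. The nominal parameters of the pairs contribute at most $\varepsilon^2B^5$, and the corrections at most $2\varepsilon^2B^4$. Hence $|E|\le2\varepsilon^2B^6$. Also $|\Phi|\le B^4$.

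Compare $\sigma$ with any canonical permutation. If a spacer is misplaced, Lemma 2 shows that the first term of (6) loses at least $1/B$. The other terms recover at most $2\varepsilon B^4+4\varepsilon^2B^6<1/B$.

If all spacers are in place, (3) gives

$$\Phi(\sigma)=\sum_{j\text{ odd}}\xi_{\sigma(j)}w_j=\sum_{j\text{ odd}}w_j^2-\frac12\sum_{j\text{ odd}}(\xi_{\sigma(j)}-w_j)^2.$$

The second equality holds because $(\xi_{\sigma(j)})_{j\text{ odd}}$ is a rearrangement of $(w_j)$. A noncanonical $\sigma$ has at least two mismatches, so $\varepsilon\Phi$ loses at least $\varepsilon$. The error term recovers at most $4\varepsilon^2B^6<\varepsilon$. ∎

**Part IV: Reading off the cut.** Index the canonical permutations by $x\in\{\pm1\}^N$, where $x_g=1$ means that $g^+$ is in position $k_g$. Under $\sigma_x$, position $k$ is reached with probability $\pi_k\tau^{x_v}$ if it lies in the block of $v$, and with probability $\pi_k$ if it lies in no block. The terms of $F(\sigma_x)$ fall into three groups.

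- Nominal values outside the blocks contribute a constant.
- Nominal values in the block of $v$, together with the correction of $v^+$, contribute $\tau W_v+\bar u_v\pi_{k_v}$ if $x_v=1$. They contribute $\tau^{-1}(W_v+\bar u_v\pi_{k'_v})$ if $x_v=-1$. These are equal by (5).
- By (4), the corrections of an edge $e$ joining $v<v'$ contribute $\varepsilon^2x_e(\tau^{x_v}-\tau^{x_{v'}})$.

Let $I_0=\sigma_{(1,\dots,1)}$. We have the exact identity

$$F(\sigma_x)=F(I_0)+\varepsilon^2\sum_{e=vv'}x_e(\tau^{x_v}-\tau^{x_{v'}}).$$

With the best choice of $x_e$, an edge contributes $\varepsilon^2(\tau^{-1}-\tau)$ if $x_v\ne x_{v'}$, and zero otherwise. Lemmas 1 and 3 now give (2) with

$$\Delta=B^{-5}\varepsilon^2(\tau^{-1}-\tau)\ge2B^{-33}.$$

This proves Theorem 1. ∎

## IV. Online Algorithm

### A. Online Algorithm

Late positions contribute little to (1). The algorithm therefore caps the list length at $m\le K$ and optimizes exactly over the shorter lists. It uses the following planner, whose first part adapts [6].

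**Lemma 4** *Given $\mu_{ik}\in\mathbb R$ and $p_{ik}\in[0,1]$, a list of length at most $m$ maximizing*

$$\sum_k\mu_{I(k),k}\prod_{j<k}(1-p_{I(j),j})$$

*can be found in $O(6^mK\ln2K)$ arithmetic operations. If $m=K$ and the data do not depend on $k$, sorting suffices.*

*Proof:* By [13], there is a family of $e^mm^{O(\log m)}\ln2K$ maps $\chi:[K]\to[m]$ such that every set of $m$ arms is mapped injectively by some member. It can be constructed in time $e^mm^{O(\log m)}K\ln2K$. For each $\chi$ and each $Q\subseteq[m]$, compute

$$V(Q)=\max\Big\{0,\ \max_{i:\,\chi(i)\notin Q}\big[\mu_{ik}+(1-p_{ik})V(Q\cup\{\chi(i)\})\big]\Big\},\qquad k=|Q|+1,$$

starting from $V([m])=0$. Then $V(\emptyset)$ is the best value among lists with distinct colors. Maximizing over $\chi$ proves the first claim, since $2e<6$.

For the second claim, every nonempty suffix of a shortest maximizer has positive value. Such a maximizer contains no arm with $\mu_i\le0$, since deleting that arm would not lower the value. Appending an arm with $\mu_i>0$ does no harm. Adjacent interchanges then sort these arms by decreasing $\mu_i/p_i$, with $\mu_i/0=\infty$. ∎

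A *cell* is an arm–position pair $z=(i,k)$. Examining it reveals a trigger bit with mean $p_z=p_i$. It also reveals a net gain in $[-1,1]$, namely reward minus cost, with mean $\mu_z=\delta^{k-1}p_iq_i-c_i$.

---

**Algorithm 1** Length-Capped Cascading UCB

**Input:** $K$, $T$, $m$. Set $\Gamma=\lceil\sqrt{\ln2KT}\,\rceil$.

**Initialization:** For each cell, set $\hat p_z=\hat\mu_z=0$ and $\omega_z=1$.

At each step:

1. If this is the first step or an estimate has been updated, apply Lemma 4 to the gains $\hat\mu_z+3\omega_z$ and the probabilities $\hat p_z$. Otherwise, keep the previous list.
2. Play the list and record the observations of the examined cells.
3. Whenever the sample count of a cell reaches some $M\in\{1,4,16,\dots\}$, set $\hat p_z,\hat\mu_z$ to its sample means and $\omega_z=\min\{1,\Gamma/\sqrt M\}$.

---

This algorithm does not need to know $\delta$. When $\delta=1$ is known, we use a *pooled* version, with one cell per arm, $m=K$, and planning by sorting.

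### B. Regret Upper Bound

**Theorem 2** *On every instance of $\mathcal P(\delta,s)$, Algorithm 1 satisfies*

$$R(T)\le T(\delta s)^m\,\mathbb 1(m<K)+25\Gamma m^2\sqrt{KT}+m+1.$$

*Its running time is $(6^m+T)\,\mathrm{poly}(K,\ln 3T)$. For $\delta=1$, the pooled version obeys the same regret bound in time $T\,\mathrm{poly}(K,\ln 3T)$.*

*Proof:* There are $O(Km\ln3T)$ calls to the planner, on rationals with $O(m\ln3T)$ bits. This gives the running times.

Let $I^\circ$ be a shortest list maximizing $r$ among lists of length at most $m$. The positions after $m$ contribute at most $\delta^m\prod_{j\le m}(1-p_{I(j)})\le(\delta s)^m$ to any list. Hence $r^*-r(I^\circ)\le(\delta s)^m\mathbb 1(m<K)$.

Whether a cell is reached is independent of that cell's current draw, so its successive samples are i.i.d. Let $\mathcal E$ be the event that $|\hat p_z-p_z|\le\omega_z$ and $|\hat\mu_z-\mu_z|\le2\omega_z$ for all cells at all times. By Hoeffding's inequality, $\mathcal E$ fails with probability at most $4K^2Te^{-2\Gamma^2}\le1/T$. Its failure contributes at most $m+1$ to the regret.

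Fix a list whose $k$th cell is $z$. Let $V_k$ and $\tilde V_k$ be the true and optimistic values of its suffix from position $k$, and put $D_k=\tilde V_k-V_k$. Then

$$\begin{aligned}D_k&=\hat\mu_z-\mu_z+3\omega_z-(\hat p_z-p_z)V_{k+1}+(1-\hat p_z)D_{k+1}\\&=\hat\mu_z-\mu_z+3\omega_z-(\hat p_z-p_z)\tilde V_{k+1}+(1-p_z)D_{k+1}.\end{aligned}$$

For $I^\circ$, all $V_k$ lie in $[0,1]$. On $\mathcal E$, the first line therefore gives $D_1\ge0$ by backward induction.

For the played list, $|\tilde V_{k+1}|\le4(m-1)$. On $\mathcal E$, the second line gives $D_k\le5m\omega_z+(1-p_z)D_{k+1}$. The played list maximizes the optimistic value, so on $\mathcal E$,

$$r(I^\circ)-r(I_t)\le5m\,\mathbb E\Big[\sum_{z\text{ examined at step }t}\omega_z\ \Big|\ \text{past}\Big].$$

A cell with $M\ge1$ samples has $\omega_z\le2\Gamma/\sqrt M$. If it is examined $M_z$ times in total, its radii sum to at most $5\Gamma\sqrt{M_z}$. There are at most $Km$ cells and at most $mT$ examinations, so $\sum_z\sqrt{M_z}\le m\sqrt{KT}$. Summing over the steps completes the proof. ∎

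Taking $m=K$ gives regret of order $\sqrt T$ for every $\delta$, up to the factors ignored in Definition 1. Any larger exponent is therefore due to computation alone.

### C. Regret Lower Bound

**Theorem 3** *Under Assumption 1, for $\delta,s\in(0,1)$,*

$$\rho^*(\delta,s,a)\ge1-\frac{400}{\kappa}\,a\ell.$$

*This remains true if the policy is given all $p_i,q_i,c_i$ and is allowed a further time factor polynomial in their bit length.*

*Proof:* Suppose $(a,\rho)$ is achievable with $\rho<1-400a\ell/\kappa$. Given $G$, construct the instance of Theorem 1 and set $T=2^{\lceil\kappa N/(2a)\rceil}$. With $\delta$ and $s$ fixed,

$$\Delta\ge\frac{e^{-132\ell N}}{\mathrm{poly}(N)},\qquad\frac{R(T)}T\le\mathrm{poly}(N)\,2^{-(1-\rho)\kappa N/(2a)}\le\mathrm{poly}(N)\,2^{-200\ell N}.$$

Since $200\ln2>132$, we have $R(T)/T\le\Delta/10$ for all large $N$.

Simulate the policy for $T$ steps, and evaluate (1) exactly for every list it plays. Every gap $r^*-r(I_t)$ is nonnegative. By Markov's inequality, with probability at least $9/10$, some played list has gap less than $\Delta$. In that case, (2) gives

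$$\mathrm{mc}(G)=\Big\lceil\frac{\max_tr(I_t)-r(I_0)}{\Delta}\Big\rceil.$$

Using $O(\ln KT)$ random bits per draw keeps the total variation error of the simulation below $1/10$. The procedure thus succeeds with probability at least $4/5$. Its running time is $\mathrm{poly}(N)\,T^a=O(2^{\kappa N})$, contrary to Assumption 1. The simulator knows the parameters and may pass them to the policy. ∎

Theorems 2 and 3 together determine the trade-off.

**Corollary 1** *Under Assumption 1, for $\delta\in(0,1)$ and $s\in(0,1]$,*

$$\max\Big\{\frac12,\ 1-\frac{800}{\kappa}\,a\ell\Big\}\le\rho^*(\delta,s,a)\le\max\Big\{\frac12,\ 1-\frac{a\ell}2\Big\}.$$

*Without any assumption, $\rho^*(1,s,a)=1/2$.*

*Proof:* For $T\ge2$, take $m=\min\{K,\lceil\frac a2\ln T\rceil\}$ in Theorem 2. Then $6^m\le6T^a$, and the truncation term is at most $T^{1-a\ell/2}$. For $\delta=1$, use the pooled version.

Two arms with $p_i=1$ and $c_i=0$ form an ordinary Bernoulli bandit, whose worst-case regret is $\Omega(\sqrt T)$ [14]. Hence $\rho^*\ge1/2$. Theorem 3 gives the remaining bound when $s<1$. For $s=1$, apply it to the subclass $\mathcal P(\delta,\delta)$, which doubles $\ell$. ∎

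**Remark:** These are worst-case statements. The hard instances have $K=\Theta(\log T)$ arms, and their costs shrink as $T$ grows. On one fixed instance, exhaustive planning takes a constant number of operations, so the results do not exclude logarithmic regret as $T\to\infty$ on that instance. The jump at $\delta=1$ is consistent with the continuity of (1), because the constants in Definition 1 may depend on $\delta$.

## V. A Numerical Example

The failure of index rules is already visible with three arms. Let $\delta=1/2$, $\mathbf p=[0.5,0.5,0.5]$, $\mathbf q=[0.8,0.72,1]$ and $\mathbf c=[0.04,0,0]$. Every arm has a positive expected gain in every position, so optimal lists use all available arms. Table I gives exact values of (1).

**TABLE I.** Expected net rewards

| Available arms | List | Net reward |
|---|---|---|
| 1, 2 | (1, 2) | **0.45** |
| 1, 2 | (2, 1) | 0.44 |
| 1, 2, 3 | (3, 1, 2) | 0.6025 |
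| 1, 2, 3 | (3, 2, 1) | **0.605** |
| 1, 2, 3 | best other order, (1, 3, 2) | 0.5075 |

Adding arm 3 reverses the optimal order of arms 1 and 2. No score computed from $\delta$ and an arm's own parameters can be optimal in both cases.

## VI. Conclusion

The index rule of [1] sits at the edge of tractability: for every geometric decay $\delta\in(0,1)$ of the second-level success rate, the offline problem is NP-hard. Under randomized ETH, capping the list at a length logarithmic in the time budget gives the best worst-case regret exponent, up to a constant factor in its distance from one. We have not determined that constant. We also do not know whether the hardness persists when all $q_i$ are exactly equal.
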